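# Generalization from One Example without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are often trained on a single large example. Existing guarantees for joint inference in this setting require a loss that is stable under changes to one input, and the Hamming loss of exact inference need not be. We show that stability can be dropped, and that learnability is then decided by the geometry of the data. Suppose the data follow an unknown, nonstationary Markov random field with bounded interactions on $n$ sites, and the hypotheses are arbitrary maps whose outputs on any one input have VC dimension at most $d$. On a grid of width $w$, one example suffices for all such problems if and only if $w=o(\log(n/d))$. For bounded-degree graphs from a minor-closed family, with $d=o(n)$, it suffices if and only if the family has bounded treewidth. In the positive cases, our learner asymptotically matches the best hypothesis in hindsight on the test example. On a square grid, by contrast, two hypotheses can force excess risk of order $1/\sqrt m$ from $m$ examples of any size, even under the weak dependence condition of earlier work. The learner splices pieces of the test input into the training input, along seams that no hypothesis can reliably detect.

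**Keywords:** structured prediction, learning theory, improper learning, Markov random fields, treewidth

## 1. Introduction

A labeled document, image or network contains many labels, so one might hope that a single large example can replace many small ones. London, Huang and Getoor (2016) gave this hope a precise form. They proved generalization bounds of order $\tilde O(1/\sqrt{mn})$ for $m$ examples with $n$ sites each, under two conditions. The data must be weakly dependent, and the loss must be *stable*: changing one site should change it by $O(1/n)$.

The second condition excludes the quantity of most interest. In maximum a posteriori (MAP) inference, one input can change every output, so the Hamming loss is unstable. London et al. therefore analyze a ramp loss, which can exceed the Hamming loss by a constant. This leaves a basic question open. Can one example teach us to predict as accurately as the best hypothesis in a class, when nothing is assumed about how the hypotheses perform inference?

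Selecting a hypothesis cannot achieve this. If one random input decides whether a hypothesis is entirely right or entirely wrong, then an example of any size reveals one coin toss about its risk. However, the learner may also run the hypotheses on inputs of its own making. To label site $i$ of a test input, it can copy a region around $i$ into the training input. If the result looks like a genuine example, the learner now has an example in which most labels are known and the desired one is missing.

The obstacle is the seam around the copied region, which an unstable hypothesis may detect. We show that a seam can be hidden by placing it at random among many small cuts. We also show that, on grids too wide for this, no learner succeeds.

### 1.1 Related Work

Bounds that decrease with the size of an example were introduced by London et al. (2013, 2016). Boll and Schnörr (2023) treat dependence through measure transport, and their bound involves the coordinatewise oscillations of the loss. Keriven and Viegas (2026) study learning from one random graph, and control the estimation error by a bounded-differences assumption. Ciliberto et al. (2019) obtain gains from example size for predictors that act on local parts. For classifiers applied separately at each site, Dagan et al. (2019) proved learnability under Dobrushin's condition, and Chen et al. (2026) found the optimal rates. Each of these results limits how far one input can influence the loss. Cortes et al. (2014) combine arbitrary structured predictors, but their guarantees require many examples.

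We borrow several ideas. Recombining the coordinates of different samples is used for uniform estimation in product spaces (Holzman et al., 2026). Producing convincing samples without learning their distribution is the subject of sample amplification (Axelrod et al., 2020). Our forecasting lemma is a multiclass form of a known bound for static experts (Cesa-Bianchi and Lugosi, 1999), and graph coloring is a standard way to separate dependent sites (Ralaivola et al., 2010). Proposition 2 combines the bond variables of Edwards and Sokal (1988) with the exchange of clusters between two copies of a field (van den Berg, 1993).

Our lower bound uses the noisy grid model of Globerson et al. (2014), and adapts their contour argument for recovering labels up to a global sign. Related phenomena were studied by Rebeschini and van Handel (2015) and Abbe et al. (2018). Here, successful recovery becomes an obstruction to learning.

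### 1.2 Our Contributions

Our main result, Theorem 4, determines when one example suffices for arbitrary hypothesis classes, both on rectangular grids and in minor-closed graph families. To our knowledge, it is the first guarantee of vanishing excess Hamming risk from one example that places no stability, locality or margin condition on the hypotheses.

We also obtain the following rates. Here $d_m\le\log_2|\mathcal H|$ is a VC dimension of the class, and $\kappa$ bounds the interactions in the data.

| Data | Excess Hamming risk |
|---|---|
| Independent sites | $O(\sqrt{d_m/(mn)})$, which is optimal |
| Weakly coupled conditional random field on a lattice, independent inputs | $\tilde O(\sqrt{d_m/(mn)})$ |
| Grid of width $w$ (a chain if $w=1$) | $O(\kappa^w(wd_m/(mn))^{1/4})$ |
| Bounded degree and treewidth | $O(1/\sqrt{\ln(2mn/d_m)})$ |
| Square grid, large constant $\kappa$, two hypotheses | $\Omega(1/\sqrt m)$ for every $n$ |

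These results are statistical. We do not claim that the learners are computationally efficient.

### 1.3 Organization

Section 2 sets up the problem. Section 3 defines splicing, and Section 4 develops the tools to analyze it. Section 5 contains the main theorems, Section 6 applies them, and Section 7 discusses what remains open. Deferred proofs appear in the appendices.

## 2. Preliminaries

We first fix notation, then describe the data, the hypotheses and the criteria for learning.

### 2.1 Notational Conventions

Let $\mathcal X$ be a standard Borel space, let $\mathcal Y$ be a finite label set, and let $\mathcal Z\triangleq\mathcal X\times\mathcal Y$. The letter $C$ denotes a constant that depends only on $|\mathcal Y|$ and may change between lines. Total variation distance takes values in $[0,1]$.

Let $G=(V,E)$ be a graph on the sites $V=[n]$. For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in $S$, and let $\overline S$ be $S$ together with its neighbors. The $w\times\ell$ *grid* has $w$ rows and $\ell\ge w$ columns, and $w$ is its *width*.

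### 2.2 Structured Prediction

An example is $Z=(X,Y)\sim\mathbb D$, with values in $\mathcal Z^n$. A hypothesis is any measurable map $h:\mathcal X^n\to\mathcal Y^n$. The Hamming loss is $L(a,y)\triangleq\frac1n\sum_i\mathbb 1\{a_i\ne y_i\}$.

#### 2.2.1 Markov Random Fields

**Definition 1.** For $\kappa\ge1$, let $\mathcal M(G,\kappa)$ be the set of distributions on $\mathcal Z^n$ whose density, with respect to some product probability measure $\mu=\bigotimes_j\mu_j$, is proportional to
$$\prod_{e=\{j,k\}\in E}\psi_e(z_j,z_k),\qquad 1\le\psi_e\le\kappa .$$

The $\mu_j$ and $\psi_e$ are unknown and may vary freely with location. On a chain, this includes all hidden Markov models with transition probabilities at least $1/\kappa$ and arbitrary emissions. The graph describes only the data. The hypotheses need not respect it.

#### 2.2.2 Output Dimension

For $A\subseteq\mathcal Y^N$, let $\dim A$ be the maximum, over labels $b$, of the VC dimension of the set family $\{\{t:a_t=b\}:a\in A\}$.

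**Definition 2.** The *output dimension* of a nonempty class $\mathcal H$ on $m$ examples is the least integer $d_m\ge1$ such that
$$\dim\{(h(x^1),\dots,h(x^m)):h\in\mathcal H\}\le d_m\quad\text{for all }x^1,\dots,x^m\in\mathcal X^n.$$
We write $d\triangleq d_1$ and $\mathcal H(x)\triangleq\{h(x):h\in\mathcal H\}$.

We assume that these finite sets depend measurably on the inputs. If $|\mathcal H|\ge2$, then $d_m\le\log_2|\mathcal H|$. Sauer's lemma gives $\ln|\mathcal H(x)|\le|\mathcal Y|\,d\ln(en/d)$. Note that $d$ says nothing about how $\mathcal H(x)$ varies with $x$.

### 2.3 Learning and Generalization

A *learner* knows $G$, $\kappa$ and $\mathcal H$. It receives $m$ independent examples and the input $X'$ of an independent test example $Z'=(X',Y')$. It returns a possibly randomized labeling $\hat Y$, which need not belong to $\mathcal H(X')$. It never sees a test label.

Let $L^*\triangleq\inf_{h\in\mathcal H}\mathbb E\,L(h(X),Y)$ and $\Phi(z)\triangleq\min_{a\in\mathcal H(x)}L(a,y)$. We use two criteria:
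$$\text{excess risk}\triangleq\mathbb E\,L(\hat Y,Y')-L^*,\qquad \text{regret}\triangleq\mathbb E\big(L(\hat Y,Y')-\Phi(Z')\big)_+ .$$
Since $\mathbb E\Phi(Z')\le L^*$, the regret bounds the excess risk. It also gives a PAC guarantee. By Markov's inequality, the risk conditional on the training set exceeds $L^*+\epsilon$ with probability at most $\text{regret}/\epsilon$.

## 3. Splicing

This section introduces the property that replaces stability. It is a property of the data alone.

### 3.1 Splicing Schemes

**Definition 3.** A *splice* at site $i$ consists of a set $U_i\ni i$ and a randomized map that sends two inputs $(X,X')$ to an input $X^{[i]}$. For independent $Z,Z'\sim\mathbb D$, its *defect* $\delta_i$ is the total variation distance between the laws of
$$(X^{[i]},\,Y_{V\setminus U_i},\,Y'_i)\qquad\text{and}\qquad(X,\,Y_{V\setminus U_i},\,Y_i).$$
A *splicing scheme* has one splice per site. Its *size* is $\max_i|U_i|$, and its *defect* is $\frac1n\sum_i\delta_i$.

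Thus a good splice makes a test label behave like a missing training label.

### 3.2 Swaps and Collars

Write $\omega\triangleq(Z,Z')$, with law $\mathbb P\triangleq\mathbb D\otimes\mathbb D$. For $S\subseteq V$, let $\omega^S$ be the pair obtained by exchanging $Z_j$ and $Z'_j$ at every $j\in S$. Then $(\omega^S)^T=\omega^{S\oplus T}$, where $\oplus$ is symmetric difference, so swaps commute. Let $x(\omega)$ and $y(\omega)$ be the input and labels of the first example in a pair.

**Definition 4.** A *collar* at $i$ is a sequence of sets $S_1,\dots,S_R$ with $i\in S_1$ and $\overline{S_r}\subseteq S_{r+1}$ for $r<R$. Its *size* is $|S_R|$. With $b\triangleq\max_r|\partial S_r|$, its *cost* is $\min\{1,\kappa^b/\sqrt R\}$. For a given $\kappa$, the graph is *$(s,\delta)$-separable* if the sites have collars of size at most $s$ and average cost at most $\delta$. We let
$$\zeta\triangleq\inf\{s/n+\delta:\ G\text{ is }(s,\delta)\text{-separable}\}.$$

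The trivial collar, consisting only of $\{i\}$, has cost one. Also, $\zeta\ge1/n$.

## 4. Statistical Tools

We now show that a cheap collar hides a seam, and that it makes the two examples nearly interchangeable. Fix $\mathbb D\in\mathcal M(G,\kappa)$. The measure $\mu\otimes\mu$ is invariant under swaps, and the density of $\mathbb P$ with respect to it is proportional to $\prod_e\Psi_e$, where
$$\Psi_e(\omega)\triangleq\psi_e(z_j,z_k)\,\psi_e(z'_j,z'_k)\in[1,\kappa^2].$$
Observe that
$$\Psi_e(\omega^S)=\Psi_e(\omega)\quad\text{whenever }e\notin\partial S.\tag{1}$$

### 4.1 Hiding a Seam

**Proposition 1.** *Fix a collar $S_1,\dots,S_R$, and let $S=S_r$ for a uniform index $r$ independent of $\omega$. The total variation distance between the law of $\omega^S$ and $\mathbb P$ is at most the cost of the collar.*

**Proof** By Equation 1, the law of $\omega^{S_r}$ has density
$$\Lambda_r(\omega)=\prod_{e\in\partial S_r}\frac{\Psi_e(\omega^{S_r})}{\Psi_e(\omega)}\le\kappa^{2b}$$
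with respect to $\mathbb P$. This density depends only on the sites in $\overline{S_r}$.

On the sites of $S_r$, the pair $\omega^{S_r}$ coincides with $\omega^V$, which has law $\mathbb P$. The two laws therefore have the same marginal on $S_r$, which means that $\mathbb E[\Lambda_r\mid(Z_j,Z'_j)_{j\in S_r}]=1$. For $t<r$, the variable $\Lambda_t$ depends only on the sites in $S_r$. Hence the variables $\Lambda_r-1$ are orthogonal. Since $\mathbb E\Lambda_r^2\le\kappa^{2b}\,\mathbb E\Lambda_r=\kappa^{2b}$, the distance is
$$\frac12\,\mathbb E\Big|\frac1R\sum_r(\Lambda_r-1)\Big|\le\frac{\kappa^b}{2\sqrt R}.\qquad\blacksquare$$

Take $U_i=S_R$ and $X^{[i]}=x(\omega^S)$. The first example of $\omega^S$ has label $Y'_i$ at $i$, and the training labels outside $U_i$. Thus an $(s,\delta)$-separable graph has a single splicing scheme, of size at most $s$, whose defect is at most $\delta$ for every $\mathbb D\in\mathcal M(G,\kappa)$.

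### 4.2 Exchanging the Two Examples

**Proposition 2.** *Let $f$ be bounded and measurable, with $|f(\omega^S)-f(\omega)|\le\lambda|S|/n$ for all $\omega$ and $S$. Then $\mathbb E|f(\omega)-f(\omega^V)|\le\lambda\sqrt\zeta$.*

See Appendix A.1 for the proof.

### 4.3 Separable Graphs

**Proposition 3.** *Fix $\kappa\ge1$ and an integer $R\ge1$.*

*(a) A grid of width $w$ is $(2wR,\ \kappa^{2w}/\sqrt R)$-separable.*

*(b) A graph with treewidth at most $t$ and degrees at most $\Delta$ is $(c^R,\ c/\sqrt R)$-separable, where $c\ge2$ depends only on $t$, $\Delta$ and $\kappa$.*

See Appendix A.2 for the proof.

### 4.4 Sequential Forecasting

**Lemma 1.** *Fix a nonempty $A\subseteq\mathcal Y^N$ with $\dim A\le d$. There is a randomized rule that guesses each $y_t$ from $A$ and $y_1,\dots,y_{t-1}$, and whose expected number of mistakes on every $y\in\mathcal Y^N$ is at most*
$$\min_{a\in A}\sum_t\mathbb 1\{a_t\ne y_t\}+C\sqrt{dN}.$$

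For completeness, we prove this in Appendix A.3.

## 5. Risk Bounds

We begin with a bound on the excess risk, then strengthen the criterion to regret. We next prove a lower bound, and combine the results into a characterization.

### 5.1 Excess Risk Bounds

**Theorem 1.** *Fix $m\ge1$, a class $\mathcal H$, and a splicing scheme of size at most $s$. There is a learner whose excess risk, under every $\mathbb D$ for which the scheme has defect at most $\delta$, is at most*
$$\delta+C\sqrt{\frac{s\,d_m}{mn}}.$$

The first term pays for the seam. The second pays for ignoring the training labels near it.

**Proof** Say that distinct sites $i,j$ *conflict* if $j\in U_i$ or $i\in U_j$. Any $N$ sites span at most $(s-1)N$ conflicts, so one of them conflicts with at most $2s-2$ of the others. Greedy coloring therefore partitions $V$ into conflict-free classes $V_1,\dots,V_\chi$, with $\chi<2s$.

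Consider genuine examples $Z^1,\dots,Z^m$. For each class $V_c$, order the pairs $(l,i)\in[m]\times V_c$. Run the rule of Lemma 1 on the labels $Y^l_i$, using the restriction of $\{(h(X^1),\dots,h(X^m)):h\in\mathcal H\}$ to these pairs. Call its guesses $\hat y_{l,i}$. Summing over classes and using $\sum_c\sqrt{|V_c|}\le\sqrt{\chi n}$, we get
$$\frac1{mn}\sum_{l,i}\Pr\{\hat y_{l,i}\ne Y^l_i\}\le L^*+C\sqrt{\frac{s\,d_m}{mn}}.\tag{2}$$
The guess $\hat y_{l,i}$ may depend on all the inputs. However, the labels it uses from example $l$ all lie outside $U_i$.

To label test site $i$, the learner draws $l$ uniformly, replaces $X^l$ by the splice of $(X^l,X')$ at $i$, and returns the resulting guess $\hat y_{l,i}$. The other examples are independent of $(Z^l,Z')$. By Definition 3, the error probability given $l$ is therefore at most $\Pr\{\hat y_{l,i}\ne Y_i^l\}+\delta_i$. Averaging over $l$ and $i$ and applying Equation 2 completes the proof. ∎

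**Corollary 1.** *Uniformly over $\mathcal M(G,\kappa)$, one can achieve excess risk $C\kappa^w(wd_m/(mn))^{1/4}$ on a grid of width $w$. With treewidth at most $t$ and degrees at most $\Delta$, one can achieve $c'/\sqrt{\ln(2mn/d_m)}$, where $c'$ depends on $t,\Delta,\kappa$ and $|\mathcal Y|$.*

**Proof** Combine Theorem 1 with Propositions 1 and 3. For grids, the claim is trivial unless $wd_m\le mn$, and then we take $R=\lceil\kappa^{2w}\sqrt{mn/(wd_m)}\rceil$. For bounded treewidth, take $R=\lceil\frac12\log_c(2mn/d_m)\rceil$. ∎

### 5.2 Regret Bounds

Theorem 1 controls an average. Its learner may do badly on half of all training sets and compensate on the other half. Ordinary concentration cannot exclude this, since the loss of an unstable hypothesis need not concentrate. The next theorem excludes it by a different construction.

**Theorem 2.** *Fix $u\in(0,1/2]$, and suppose $G$ is $(s,u)$-separable. Let $\theta\triangleq u/s$. If $d\le\theta^4n$ and $\zeta\le\theta^{10}$, then there is a learner that uses one example and has regret at most $Cu^{1/4}$ under every $\mathbb D\in\mathcal M(G,\kappa)$.*

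The learner adds two devices to splicing. It considers the outputs of $\mathcal H$ on all nearby mixtures of the two inputs, so that whatever makes the test input favorable is likely to be reproduced. It also applies a random number of extra swaps, which makes its own loss insensitive to one more.

**Proof** Set
$$k\triangleq\lceil1/u\rceil,\qquad N\triangleq\lceil\theta^2n\rceil,\qquad\rho\triangleq\theta^4.$$
Since $n\ge1/\zeta\ge\theta^{-10}$, we have $ks\le2/\theta\le\rho n/2$ and $N\le2\theta^2n$.

*Step 1: an enlarged list.* Define
$$A(\omega)\triangleq\bigcup_{|S|\le\rho n}\mathcal H(x(\omega^S)).$$
This list depends only on the two inputs. Counting the sets $S$, and using Sauer's lemma with $d\le\rho n$, gives
$$\ln|A(\omega)|\le(|\mathcal Y|+1)\,\rho n\ln(e/\rho)\le C\theta N .$$

Let $I$ be a sample of $N$ independent uniform sites, independent of $\omega$. Let $a(\omega)$ be the member of $A(\omega)$ with the fewest disagreements with $y(\omega)$ on $I$, breaking ties lexicographically. Put
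$$g_i(\omega)\triangleq\mathbb 1\{a(\omega)_i\ne y(\omega)_i\},\qquad r(\omega)\triangleq\frac1n\sum_ig_i(\omega)-\min_{a\in A(\omega)}L(a,y(\omega))\ge0 .$$
For each fixed $\omega$, Hoeffding's maximal inequality gives
$$\mathbb E_I\,r(\omega)\le\sqrt{\frac{\ln|A(\omega)|}{2N}}\le C\sqrt\theta.\tag{3}$$

*Step 2: the learner.* For a function $v$, let $Q_iv(\omega)$ be the mean of $v(\omega^S)$ when $S$ is drawn from the collar at $i$, as in Proposition 1. Define
$$Q\triangleq\frac1n\sum_iQ_i,\qquad M\triangleq\frac1k\sum_{j=0}^{k-1}Q^j,\qquad\bar g_i\triangleq Mg_i .$$
These operators commute. Moreover, $Mv(\omega)=\mathbb E_U\,v(\omega^U)$ for a random set $U$ of size at most $(k-1)s$, whose law does not depend on $\omega$.

The learner draws $I$ once. Then, independently for each site $i$, it does the following.

1. Draw $S$ from the collar at $i$, draw $U$, and set $T_i\triangleq S\oplus U$.
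2. Find the first member of $A(\omega^{T_i})$ with the fewest disagreements with the training labels on $I$.
3. Return the $i$th coordinate of that labeling.

If $T_i$ misses $I$ and $i\notin U$, then the error indicator at $i$ equals $g_i(\omega^{T_i})$. Averaged over $i$, the probability that one of these conditions fails is at most $(N+1)ks/n\le8\theta$. Given $(\omega,I)$, the variables $g_i(\omega^{T_i})$ are independent, with means $Q_i\bar g_i(\omega)$. Hence
$$\mathbb E\Big|L(\hat Y,Y')-\frac1n\sum_iQ_i\bar g_i(\omega)\Big|\le8\theta+\frac1{2\sqrt n}\le9\theta.\tag{4}$$

*Step 3: removing the splice.* Fix $I$, and let $F\triangleq\frac1n\sum_i(Q_i\bar g_i-\bar g_i)$. By commutativity, $F=MF_0$, where $F_0\triangleq\frac1n\sum_i(Q_ig_i-g_i)$ takes values in $[-1,1]$. Thus $|F|\le1$ and
$$|F-QF|=\frac{|F_0-Q^kF_0|}{k}\le2u .$$
Draw $i$ uniformly, and draw $S$ from its collar. Applying Proposition 1 to $F^2$, we obtain
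$$\mathbb E\big(F(\omega^S)-F(\omega)\big)^2=\mathbb E[Q(F^2)-F^2]+2\,\mathbb E[F(F-QF)]\le5u .$$
Applying it to each $F\bar g_i$, we then obtain
$$\begin{aligned}\mathbb EF^2&=\mathbb E\big[F(\omega)\big(\bar g_i(\omega^S)-\bar g_i(\omega)\big)\big]\\&=\mathbb E\big[\big(F(\omega)-F(\omega^S)\big)\bar g_i(\omega^S)\big]+\mathbb E\big[(F\bar g_i)(\omega^S)-(F\bar g_i)(\omega)\big]\\&\le\sqrt{5u}+2u .\end{aligned}$$
Therefore
$$\mathbb E|F|\le Cu^{1/4}.\tag{5}$$

*Step 4: comparison with the test example.* Let $\phi(\omega)$ be the value of $\Phi$ on the first example of $\omega$, and define
$$f(\omega)\triangleq\min_{S\subseteq V}\Big\{\phi(\omega^S)+\frac{2|S|}{\rho n}\Big\}.$$
Since $f\le\phi\le1$, any minimizer $S^*$ has size at most $\rho n/2$.

Let $U$ be any set with $|U|\le\rho n/2$. Then $|S^*\oplus U|\le\rho n$, so the labeling that attains $\phi(\omega^{S^*})$ belongs to $A(\omega^U)$. Also, $y(\omega^U)$ and $y(\omega^{S^*})$ differ on at most $\rho n$ sites. It follows that $\frac1n\sum_ig_i(\omega^U)\le f(\omega)+\rho+r(\omega^U)$. Averaging over the random set $U$ of Step 2 gives
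$$\frac1n\sum_i\bar g_i(\omega)\le f(\omega)+\rho+Mr(\omega).\tag{6}$$
The function $f$ satisfies the hypothesis of Proposition 2 with $\lambda=2/\rho$, so
$$\mathbb E|f(\omega)-f(\omega^V)|\le2\sqrt\zeta/\rho\le2\theta.\tag{7}$$

Finally, $f(\omega^V)\le\phi(\omega^V)=\Phi(Z')$. With Equation 6, this yields
$$L(\hat Y,Y')-\Phi(Z')\le\Big|L(\hat Y,Y')-\frac1n\sum_iQ_i\bar g_i\Big|+|F|+\rho+Mr+|f(\omega)-f(\omega^V)| .$$
The right side is nonnegative. By Equations 3, 4, 5 and 7, its expectation is at most $Cu^{1/4}$. ∎

### 5.3 A Lower Bound

We recall the dependence measure of London et al. (2016). The sites are revealed in a fixed order, and a *filtration* $\boldsymbol\pi$ may reorder the unrevealed sites at each step. The *dependency matrix* $\Gamma^{\boldsymbol\pi}$ is upper triangular with unit diagonal. For $j>i$, its $(i,j)$ entry is the largest total variation change in the conditional law of the sites in positions $j,\dots,n$, given the first $i$ sites, that results from changing the $i$th. Their fastest rate holds when the maximum row sum $\|\Gamma^{\boldsymbol\pi}\|_\infty$ is bounded.

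**Theorem 3.** *For every $c>0$ there is a $\kappa$ with the following property. Let $G$ be a grid with $n$ sites and width $w\ge c\ln n$, and let $\mathcal X=\{\pm1\}^2$ and $\mathcal Y=\{\pm1\}$. There is a class $\{h_+,h_-\}$ of two exact MAP predictors such that, for every $m$, there are $\mathbb D_+,\mathbb D_-\in\mathcal M(G,\kappa)$ for which:*

1. *both distributions have $\|\Gamma^{\boldsymbol\pi}\|_\infty\le3$ for a suitable filtration;*
2. *the excess risk of every learner, averaged over the two, is at least $1/(16\sqrt m)$.*

Empirical risk minimization over two hypotheses achieves $O(1/\sqrt m)$. On these problems, then, the size of the examples does not improve the rate at all.

**Proof** Fix a noise level $p\in(0,1/2)$, to be chosen below, and put $\gamma\triangleq1/(4\sqrt m)$. Number the sites row by row, so that site 1 is a corner.

For $\sigma=\pm1$, define $\mathbb D_\sigma$ from the following independent signs: uniform labels $Y_j$, edge noises $\varepsilon_e$ with $\Pr\{\varepsilon_e=-1\}=p$, and a coin $\tau$ with mean $\sigma\gamma$. The input consists of
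$$X_e\triangleq Y_jY_k\varepsilon_e\quad(e=\{j,k\}\in E)\qquad\text{and}\qquad X_0\triangleq Y_1\tau .$$
Each site stores the signs of its left and upper edges. Site 1 has neither edge, and stores $X_0$ instead. Unused slots hold $+1$. Then $\mathbb D_\sigma\in\mathcal M(G,\kappa)$ with $\kappa=(1-p)/p$, because $X_0$ can be absorbed into $\mu_1$.

At step $i$, let the filtration list the right and lower neighbors of $i$ before all other unrevealed sites. Given $Z_1,\dots,Z_i$, those other sites are functions of $Y_1,\dots,Y_{i-1}$ and of fresh randomness. Each row of $\Gamma^{\boldsymbol\pi}$ thus has at most two nonzero entries off the diagonal, which proves the first claim.

Let $\tilde y(x)$ be the lexicographically first maximizer of $\sum_{e=\{j,k\}}x_ey_jy_k$ subject to $y_1=1$. Define $h_\sigma(x)\triangleq\sigma x_0\tilde y(x)$. This is an exact maximizer of the pairwise score $\sigma x_0y_1+\sum_ex_ey_jy_k$. Appendix B shows that, for some $p$ depending only on $c$,
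$$\Pr\{\tilde y(X)_i\ne Y_iY_1\}\le1/16\quad\text{for every }i.\tag{8}$$
Under $\mathbb D_\sigma$, it follows that
$$\mathbb E[h_\sigma(X)_iY_i]=\gamma\,\mathbb E[\tilde y(X)_iY_iY_1]\ge7\gamma/8 .$$

Now draw $\sigma$ uniformly. Put $B_j\triangleq Y_jY_1$ and $W\triangleq(X_0,B,\varepsilon)$. Then $W$ is independent of $(\sigma,\tau)$, the input is a function of $W$, and $Y_i=X_0B_i\tau$. Give the learner all the training variables, together with the test variable $W'$. The conditional mean of $Y'_i$ is then
$$X'_0B'_i\,\gamma\,\mathbb E[\sigma\mid\tau^1,\dots,\tau^m].$$
The expectation of $|\mathbb E[\sigma\mid\tau^1,\dots,\tau^m]|$ equals the total variation distance between the two laws of the $m$ coins. The KL divergence for one coin is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. By Pinsker's inequality, the distance is at most $\gamma\sqrt{2m}<3/8$.

Every learner therefore has $\mathbb E[\hat Y_iY'_i]\le3\gamma/8$. An error probability is one half of one minus the correlation, so the average excess risk is at least $\gamma/4$. ∎

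### 5.4 When One Example Suffices

Consider graphs $G_n$ with $n\to\infty$ sites, and integers $1\le d(n)\le n$.

Call this sequence *learnable* if, for every $\kappa$, $\mathcal X$ and $\mathcal Y$, and all classes $\mathcal H_n$ of output dimension at most $d(n)$, there are learners that use one example and whose regret tends to zero uniformly over $\mathcal M(G_n,\kappa)$.

Call it *unlearnable* if there are a fixed $\kappa$, fixed finite alphabets, and classes with $|\mathcal H_n|\le2^{d(n)}$, such that for no fixed $m$ does the minimax excess risk over $\mathcal M(G_n,\kappa)$ tend to zero. This is stronger than failing to be learnable.

**Theorem 4.**

*(a) Grids of width $w(n)$ are learnable if $w(n)=o\big(\ln(n/d(n))\big)$, and unlearnable otherwise.*

*(b) Fix $\Delta\ge4$ and a minor-closed family $\mathcal G$. If $\mathcal G$ has bounded treewidth, then every sequence in $\mathcal G$ with degrees at most $\Delta$ and $d(n)=o(n)$ is learnable. Otherwise, some such sequence is unlearnable, even with $d(n)=1$.*

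**Proof** We write $w$ and $d$ for $w(n)$ and $d(n)$.

*Learnability.* It suffices to check that, for each fixed $u$, Theorem 2 applies for all large $n$. We may then let $u$ decrease slowly to zero.

In case (a), apply Proposition 3 with $R=\lceil\kappa^{4w}/u^2\rceil$. The grid is $(s,u)$-separable with $\ln(s/u)=O(w)=o(\ln(n/d))$. Thus $\theta=(d/n)^{o(1)}\ge n^{-o(1)}$, and eventually $d\le\theta^4n$. Applying Proposition 3 again, with $R=\lceil\sqrt n\rceil$, gives $\zeta\le n^{-1/4+o(1)}$. This is eventually below $\theta^{10}$.

In case (b), Proposition 3 provides an $s$ that does not depend on $n$. It also gives $\zeta\le c^R/n+c/\sqrt R$ for every $R$, so $\zeta\to0$. Both conditions of Theorem 2 eventually hold.

*Unlearnability in (a).* Pass to a subsequence on which $\ln(n/d)\le Kw$ for a constant $K$. Put
$$v\triangleq\lceil n/d\rceil,\qquad a\triangleq\min\{w,\lceil\sqrt v\rceil\},\qquad b\triangleq\lceil v/a\rceil .$$
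Then $a\le w$ and $b\le\ell$, so the grid contains $\lfloor w/a\rfloor\lfloor\ell/b\rfloor$ disjoint rectangular tiles with sides $a$ and $b$. Since $v\le ab\le2v$, there are at most $d$ tiles. They cover at least $n/4$ sites. The shorter side of a tile is at least
$$\min\{w,\sqrt v/2\}\ge\frac{\ln(ab)}{K+4}.$$

On each tile, place an independent copy of the construction in Theorem 3, with $c=1/(K+4)$ and its own uniform sign $\sigma$. Make all remaining sites constant. Let $\mathcal H_n$ consist of all ways to choose $h_+$ or $h_-$ on each tile, with correct predictions elsewhere. Then $|\mathcal H_n|\le2^d$.

For prediction on one tile, the other tiles supply only independent randomness. The average excess risk is therefore at least $1/(64\sqrt m)$.

*Unlearnability in (b).* A minor-closed family of unbounded treewidth contains every planar graph (Robertson and Seymour, 1986). In particular, it contains the square grids, to which Theorem 3 applies with $c=1$. ∎

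## 6. Example Applications

We now compute the output dimension of a standard model class, and give three further consequences of splicing.

### 6.1 Templated Models with Exact Inference

**Example 1.** Let $\mathbf f(x,y)\in\{0,\dots,N\}^k$ be a vector of feature counts. For $\mathbf w\in\mathbb R^k$, let $h_{\mathbf w}(x)$ be the lexicographically first maximizer of $\mathbf w\cdot\mathbf f(x,y)$. This class has $d_m\le k\log_2(mN+1)$.

Indeed, $(h_{\mathbf w}(x^1),\dots,h_{\mathbf w}(x^m))$ is the first tuple of labelings that has its total feature vector, and there are at most $(mN+1)^k$ such vectors.

For chain data, fixed $\kappa$, and $N$ polynomial in $n$, Corollary 1 gives excess Hamming risk $\tilde O((k/(mn))^{1/4})$. The norm of the weights plays no role, and the model may have long-range or high-order factors.

### 6.2 Independent Sites

**Example 2.** If the sites are independent, but not necessarily identically distributed, one can achieve excess risk $C\sqrt{d_m/(mn)}$.

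Here swapping the single site $i$ has defect zero, so Theorem 1 applies with $s=1$. The rate is optimal over classes, since the setting contains agnostic classification from $mn$ independent points with a known input distribution (Devroye et al., 1996).

Two features of the result are necessary. First, the learner must be improper. Let all labels be $+1$, let $X_1$ be the coin $\tau$ from Theorem 3, and let $h_\sigma$ predict $\sigma x_1$ everywhere. By the same coin calculation, any learner that selects a hypothesis from the training set has average excess risk at least $1/(16\sqrt m)$.

Second, $d=o(n)$ is needed for every binary class. Suppose $\mathcal H(x)$ shatters $d$ sites. Fix the input at $x$, give those sites independent labels with means $\pm\frac12$ chosen at random, and make the other labels uniform. On each shattered site, the best hypothesis has correlation $\frac12$ with the label. A learner with one example has correlation at most $\frac14$. Its excess risk is at least $d/(8n)$.

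### 6.3 Conditional Random Fields on Lattices

When the inputs are independent, splicing leaves no seam in them, even if the labels interact. Let $B(i,r)$ denote the ball of radius $r$ around $i$ in $G$.

**Example 3.** Suppose $G$ has degrees at most $\Delta$, and $|B(i,r)|\le Kr^D$ for all $i$ and $r\ge1$. Suppose the $X_j$ are independent, and
$$\Pr\{Y=y\mid X=x\}\propto\prod_j\varphi_j(z_j)\prod_{e=\{j,k\}}\psi_e(z_j,z_k),$$
where $\varphi_j>0$, $1\le\psi_e\le\kappa$ and $\alpha\triangleq\Delta(1-\kappa^{-2})<1$. Then one can achieve excess risk
$$c\sqrt{\frac{d_m\ln^D(2mn)}{mn}},$$
where $c$ depends only on $K,D,\alpha$ and $|\mathcal Y|$.

Appendix C contains the proof. This attains the $\tilde O(1/\sqrt{mn})$ rate of London et al. (2016) for the excess Hamming risk of arbitrary hypotheses, on lattices of any dimension.

### 6.4 General Graphs

**Example 4.** If $G$ has degrees at most $\Delta$, there is a learner such that, for every $\mathbb D\in\mathcal M(G,\kappa)$,
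$$\mathbb E\,L(\hat Y,Y')\le\kappa^{2\Delta}\Big(L^*+C\sqrt{d_m/(mn)}\Big).$$

To see this, use single-site swaps in the proof of Theorem 1. By Equation 1, the swapped pair has density at most $\kappa^{2\Delta}$ with respect to $\mathbb P$. Each error probability in Equation 2 thus grows by at most this factor.

Consequently, realizable problems with $d=o(n)$ can be learned from one example on every bounded-degree graph, with no mixing assumption. The obstruction in Theorem 3 is specific to agnostic learning.

## 7. Discussion

Stability lets one example certify the risk of a given hypothesis. Our results show that predicting as well as the best hypothesis is a different task, and that it can be possible when certification is not. For sequences, and for bounded-degree data of bounded treewidth, any class of sublinear output dimension can be learned, however its members perform inference. For image-like data, a bounded dependency matrix and bounded interactions are not enough. Some further condition is needed, either on the hypotheses, as in earlier work, or on the data, as in Example 3.

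Three questions remain. First, we do not know the optimal rates in Corollary 1. For chains, the exponent lies between $1/4$ and $1/2$. Second, the lower bound uses a large constant $\kappa$. For square grids with $\kappa$ near one and dependent inputs, Example 4 gives a competitive ratio near one, but we have not shown that the excess risk vanishes. Third, our learners may enumerate exponentially many labelings, and it would be useful to know when an inference oracle is enough to implement them.

## Appendix A. Proofs from Section 4

### A.1 Proof of Proposition 2

Suppose $G$ is $(s,\delta)$-separable. Given $\omega$, declare each edge *open*, independently, with probability $1-1/\Psi_e(\omega)$. Given the set $O$ of open edges, the density of $\omega$ is proportional to $\prod_{e\in O}(\Psi_e-1)$. By Equation 1, this density is invariant under swapping any union of components of $(V,O)$.

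Let $T$ contain each component independently with probability $1/2$. Then $(\omega^T,\omega^{V\setminus T})$ has the law of $(\omega,\omega^V)$. Given $(\omega,O)$, the variables $f(\omega^T)$ and $f(\omega^{V\setminus T})$ have the same law. By the Efron–Stein inequality, its variance is at most $\frac14\sum_K(\lambda|K|/n)^2$, where the sum is over components. Writing $K(i)$ for the component of $i$, we get
$$\mathbb E\big(f(\omega)-f(\omega^V)\big)^2\le\frac{\lambda^2}{n^2}\,\mathbb E\sum_K|K|^2=\frac{\lambda^2}{n^2}\sum_i\mathbb E|K(i)| .$$

Consider the collar at $i$. We have $K(i)\subseteq S_R$ unless every $\partial S_r$ contains an open edge. These edge sets are disjoint. Given $\omega$, each is entirely closed with probability at least $\kappa^{-2b}$. Hence
$$\Pr\{K(i)\not\subseteq S_R\}\le(1-\kappa^{-2b})^R\le\min\{1,\kappa^{2b}/R\},$$
which is at most the cost of the collar. The second moment is therefore at most $\lambda^2(s/n+\delta)$. Take square roots and the infimum over $(s,\delta)$. ∎

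### A.2 Proof of Proposition 3

For (a), let $S_r$ consist of all columns at distance less than $r$ from the column of $i$. Then $|S_R|\le2wR$ and $|\partial S_r|\le2w$.

For (b), assume $t\ge3$ and $\Delta\ge1$. We use the following theorem (Ding and Oporowski, 1995; see also Wood, 2009). The sites can be partitioned into bags of size at most $W\triangleq24t\Delta$, so that identifying the sites in each bag yields a forest $\mathcal F$. With $D\triangleq W\Delta$, the degrees of $\mathcal F$ are at most $D$, and each of its edges represents at most $D$ edges of $G$.

Put $J\triangleq D^{2R}$ and root each tree. Repeatedly mark a deepest node whose remaining subtree has at least $J$ nodes, and discard that subtree. This marks at most $n/J$ nodes. Closing the marked set under lowest common ancestors gives a set $B$ with $|B|\le2n/J$.

Every component of $\mathcal F-B$ has fewer than $J$ nodes. It has at most one neighbor in $B$ above it. It also has at most one below it, since two would have their lowest common ancestor inside the component.

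Fix a node $v$ at distance at least $R$ from $B$. For $1\le r\le R$, let $T_r$ be the component containing $v$ among the nodes at distance at least $r$ from $B$. Then $T_1$ is a component of $\mathcal F-B$. For $r\ge2$, the set $T_{r-1}$ contains $T_r$ and all its neighbors.

An edge leaving $T_r$ ends at distance $r-1$ from $B$. It extends to a path along which this distance decreases, and which ends at a node of $B$ adjacent to $T_1$. Because $\mathcal F$ is a forest and $T_r$ is connected, distinct edges lead to distinct nodes of $B$. So at most two edges leave $T_r$.

For each site in the bag $v$, let $S_r$ be the union of the bags in $T_{R+1-r}$. This collar has size at most $WJ\le D^{3R}$ and cost at most $\kappa^{2D}/\sqrt R$. The bags at distance less than $R$ from $B$ contain at most $W|B|D^R\le2WnD^{-R}$ sites, and we give these sites trivial collars. The average cost is at most $(\kappa^{2D}+2W)/\sqrt R$, so $c=\max\{D^3,\kappa^{2D}+2W\}$ suffices. ∎

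### A.3 Proof of Lemma 1

The game between deterministic rules and sequences $y$ is finite. By the minimax theorem, it suffices to bound the expected excess number of mistakes when $y$ has an arbitrary known distribution.

Let $P_t$ be the conditional law of $y_t$ given the past, and guess its mode. The expected number of correct guesses is at least $\mathbb E\max_a\sum_tP_t(a_t)$. With $\xi_{t,b}\triangleq\mathbb 1\{y_t=b\}-P_t(b)$, the expected excess is therefore at most
$$\sum_{b\in\mathcal Y}\mathbb E\max_{a\in A}\sum_t\mathbb 1\{a_t=b\}\,\xi_{t,b}.$$

For fixed $b$, the $\xi_{t,b}$ are martingale differences in $[-1,1]$, and the maximum is a convex function of them. Replacing them by independent uniform signs, from $t=N$ down to $t=1$, can only increase its expectation. What remains is the unnormalized Rademacher average of a set family of VC dimension at most $d$ on $N$ points. This is at most a universal constant times $\sqrt{dN}$ (see Vershynin, 2018, Section 8.3). ∎

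## Appendix B. Proof of Equation 8

Suppose $\tilde y_i\ne Y_iY_1$. The edges on which $\tilde y_j\tilde y_k\ne Y_jY_k$ then separate $i$ from site 1. They contain a minimal separating set, which has the form $\partial S$, where $i\in S$, $1\notin S$, and both $S$ and its complement are connected. Call such an edge set a *contour*.

Negating $\tilde y$ on $S$ changes its score by $2\sum_{e\in\partial S}\varepsilon_e$. Since $\tilde y$ is optimal, at least half of these noises equal $-1$. For a fixed contour with $t$ edges, this has probability at most $(2\sqrt p)^t$.

We next count contours. Each is a cycle in the planar dual. List its edges in order, starting at the outer face if the cycle visits it. Consecutive edges then border a common unit square. At most $t3^{t-1}$ contours of length $t$ contain a given edge. As the grid has at most $2n$ edges, there are at most $2n\cdot9^t$ contours of length $t$.

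If $t<w$, some row and some column contain no edge of the contour. All such rows and columns lie on the same side of it. One of the sites $i$ and 1 lies on the other side, so both its row and its column contain a contour edge. The midpoints of any two contour edges differ by less than $t$ in each coordinate. The edge in that row is therefore within distance $t$ of the site. This leaves at most $4t$ choices for that edge, and at most $4t^23^{t-1}\le4\cdot9^t$ contours.

Choose $p$ so that $\eta\triangleq18\sqrt p=e^{-1/c}/100$. Since $n\le e^{w/c}$, we have $n\eta^w\le1/100$. The union bound gives
$$\Pr\{\tilde y_i\ne Y_iY_1\}\le4\sum_{t\ge1}\eta^t+2n\sum_{t\ge w}\eta^t=\frac{4\eta+2n\eta^w}{1-\eta}\le\frac6{99}<\frac1{16}.\qquad\blacksquare$$

## Appendix C. Proof of Example 3

We use Dobrushin's comparison theorem (Georgii, 2011, Theorem 8.20). Let $P$ and $\tilde P$ be positive distributions on a finite product space. Suppose that changing coordinate $k$ changes the single-site conditional law of $P$ at $j$ by at most $H_{jk}$ in total variation, and that the row sums of $H$ are below one. Suppose also that the single-site conditional laws of $P$ and $\tilde P$ at $k$ always differ by at most $\beta_k$. Then their marginals on a set $F$ differ by at most
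$$\sum_{j\in F}\sum_k\sum_{t\ge0}(H^t)_{jk}\,\beta_k .$$

Let $P_x$ be the law of $Y$ given $X=x$. Changing one neighboring label multiplies each conditional probability by at least $\kappa^{-2}$. We may thus take $H$ to be $1-\kappa^{-2}$ times the adjacency matrix, also after conditioning on some labels. This matrix is symmetric, with row sums at most $\alpha$. Hence, if the single-site laws agree outside a set $F'$ at distance at least $r$ from $F$, the marginals on $F$ differ by at most
$$\min\{|F|,|F'|\}\,\frac{\alpha^r}{1-\alpha}.\tag{9}$$

Let the splice $x''$ equal $x'$ on $B(i,r)$ and $x$ elsewhere. Put $U_i\triangleq B(i,2r)$ and $F\triangleq V\setminus U_i$. We apply Equation 9 twice.

First, $P_x$ and $P_{x''}$ have the same single-site laws outside $B(i,r+1)$. Their marginals on $F$ therefore differ by at most $|B(i,r+1)|\,\alpha^r/(1-\alpha)$.

Second, for any $y_F$ and $y'_F$, the distributions $P_{x''}(\cdot\mid y_F)$ and $P_{x'}(\cdot\mid y'_F)$ have the same single-site laws on $B(i,r-1)$. Their marginals at $i$ differ by at most $\alpha^r/(1-\alpha)$. This remains true after averaging over $y'_F$.

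Given both inputs, $Y_F$ and $Y'_i$ are independent. By the two bounds, their joint law is within
$$\delta\triangleq\big(1+K(r+1)^D\big)\frac{\alpha^r}{1-\alpha}$$
of the law of $(Y_F,Y_i)$ under $P_{x''}$. Since the inputs are independent across sites, $X''$ has the law of $X$. The scheme thus has defect at most $\delta$ and size at most $K(2r)^D$. Take $r$ to be a sufficiently large constant multiple of $\ln(2mn)$, and apply Theorem 1. ∎
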